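\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{lem2}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\bN}{\mathbf N}

\begin{document}

\title{Estimation of the Volatility Function under Noise and Coarse Time Stamps: From Microstructure Rates to Deconvolution Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The process $\int_0^t\sigma(s)dW_s$, with $\sigma$ deterministic, is observed $n$ times under additive noise of known law and level $\tau$. The clock reports only an interval of length $\delta$, in which the true sampling time is uniform. We show that the Fourier transform of the noise, which is absent from the classical microstructure rates, then enters the minimax rate. For ordinary smooth noise of any order $b>0$, subject to a tail condition, we give an explicit effective sample size $m=m(n,\delta,\tau,b)$ such that the minimax MISE for $\sigma^2$ over a H\"older class of index $\alpha$ has order $m^{-2\alpha/(2\alpha+1)}+\delta^{2\alpha}$. The bounds agree up to constants if $\tau=O(\sqrt\delta)$ and up to a logarithm if $\tau=O(\delta\sqrt n)$. With no time stamps at all, a constant $\sigma^2$ can still be estimated consistently under every fixed noise law. Its minimax mean squared error has order $n^{-1/2}$ without noise, $n^{-1/(2b+2)}$ for the ordinary smooth laws above, and $(\log n)^{-1+o(1)}$ for Gaussian noise. The lower bounds come from perturbations of Brownian local time which change the volatility and preserve many moments of the occupation measure.
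\end{abstract}

\section{Introduction}

Let $X_t=\int_0^t\sigma(s)dW_s$ and suppose that the data are
\begin{equation}\label{model}
Y_{k,i}=X_{(k+U_{k,i})\delta}+\tau\epsilon_{k,i},\qquad k=0,\ldots,\delta^{-1}-1,\quad i=1,\ldots,N:=n\delta ,
\end{equation}
where $1/\delta$ and $N\ge2$ are integers. Here $W$ is a Brownian motion and $\sigma$ is an unknown positive deterministic function. The noise variables $\epsilon_{k,i}$ have a common known law, and $\tau\geq0$ is known. The $U_{k,i}$ are uniform on $[0,1]$ and are not observed. All these random elements are independent. Thus the time stamp of an observation identifies a block of length $\delta$, and the order within a block is lost. For $\delta=1$ there is no clock.

When the sampling times are $i/n$ and the noise level is fixed, Munk and Schmidt-Hieber \cite{MS} estimate a function $\sigma^2$ of Sobolev smoothness $\alpha>3/4$ with mean integrated squared error (MISE) of order $n^{-\alpha/(2\alpha+1)}$. Their result holds for every noise law with four moments, and it is optimal for Gaussian noise \cite{MSlow}. So $n$ noisy observations are worth $\sqrt n$ clean ones; see also \cite{GJ,Reiss}. As stressed in \cite{MS}, this is very different from deconvolution. There the decay of the characteristic function sets the rate, and Gaussian errors make it logarithmic \cite{Fan}. Irregular noise can improve on the microstructure rate \cite{BJR}, but smooth noise does not make it worse.

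The purpose of this paper is to explain the difference between the two problems. It is due to the time stamps, and model (\ref{model}) leads from one theory to the other as $\delta$ increases.

\medskip\noindent
{\em Results:} Let $\rho:=\tau/\sqrt\delta$. For noise which is ordinary smooth of order $b>0$, in the sense of Definition \ref{def.noise}, put
\begin{equation}\label{m}
M_b:=\Big(\frac{N(1+\rho)}{\rho^{2b}}\Big)^{\frac1{2b+2}},\qquad
M^*=M^*(N,\rho):=1\vee\big(\sqrt N\wedge M_b\big),\qquad m:=\frac{M^*}\delta,
\end{equation}
with $M_b=\infty$ if $\tau=0$. We prove that the minimax MISE over a H\"older class of any index $\alpha>0$ has order
\[
m^{-2\alpha/(2\alpha+1)}+\delta^{2\alpha},
\]
and that the minimax mean squared error for constant $\sigma^2$ has order $1/m$. The lower bounds hold for all $n,\delta,\tau$. The upper bounds hold for $\tau=O(\sqrt\delta)$. For bounded noise densities with four moments they extend, up to a logarithm, to $\tau=O(\delta\sqrt n)$.

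For fixed $\tau>0$ and $\delta\asymp n^{-1/2}$, both Laplace and Gaussian noise give the rate of \cite{MS}. The two rates separate at $\delta\asymp n^{-2/5}$ (Corollary \ref{cor}). For $\delta=1$, fixed $\tau$ and constant $\sigma$ we obtain the following.
\begin{center}
\begin{tabular}{ll}
\hline
noise & minimax mean squared error\\ \hline
none & $n^{-1/2}$\\
ordinary smooth of order $b$ & $n^{-1/(2b+2)}$\\
symmetric stable of index $\gamma<1$ & $(\log n)^{-1/\gamma+o(1)}$\\
Gaussian, Student, symmetric stable of index $\gamma\ge1$ & $(\log n)^{-1+o(1)}$\\ \hline
\end{tabular}
\end{center}
Hence logarithmic rates for Gaussian noise do occur once the clock is removed. In contrast to deconvolution on the whole line, the exponent of the logarithm saturates: no noise law gives a rate slower than $(\log n)^{-1+o(1)}$.

Section \ref{sec.disc} discusses the model and related work, and Section \ref{sec.pre} introduces the classes of functions and noise laws. The estimators are defined in Section \ref{sec.est} and the lower bounds are given in Section \ref{sec.mm}. Appendix \ref{app.up} proves the upper bounds. Appendix \ref{app.low} bounds the information in one block, which is the main step of the paper.

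\section{Discussion of Model (\ref{model})}\label{sec.disc}

{\bf Shared time stamps:} Transaction records often contain many prices with the same stamp. The closest statistical work we know of is \cite{JLK,LKJ}, where such prices are averaged and the rates are expressed through the number of distinct stamps. A similar reduction is made in particle tracking, where each blurred camera frame is summarized by one position \cite{Berg}. Averaging gives an effective sample size of at most $1/\delta$. The factor $M^*$ in (\ref{m}) measures what it discards.

\medskip\noindent
{\bf Where the information lies:} Given $X$, the data in one block are an i.i.d.\ sample from the occupation density $\ell$ of the path, convolved with the noise law. By the Ray--Knight theorems, $\ell$ is as rough in the space variable as a Brownian path, and its roughness is proportional to $1/\sigma$. Indeed, on a block of unit length with constant $\sigma$,
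\[
\E|\hat\ell(u)|^2=\E\Big|\int_0^1e^{iuX_t}dt\Big|^2\sim\frac4{\sigma^2u^2},\qquad u\to\infty .
\]
Informally, each frequency of $\ell$ which can be deconvolved contributes one observation of $1/\sigma^2$, and $M^*$ counts these frequencies. The link between order statistics of a random walk and squared Bessel processes is developed, without a statistical aim, in \cite{PT}.

\medskip\noindent
{\bf The lower bound:} The data are not Gaussian even if the noise is, so the covariance comparisons of \cite{MSlow,Reiss} do not apply. We write $\ell=|Z|^2$, where $Z$ consists of Brownian bridges in the space variable. A change of $\sigma$ rescales these bridges. We undo most of its effect by a random shift of $Z$, chosen so that the remaining change of $|Z|^2$ has many vanishing moments. Smooth noise hides this remainder. Representing a score by Gaussian integration by parts is an idea from Malliavin calculus, used in statistics by Gobet \cite{Gobet}. The work here lies in constructing the shift at the right cost.

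\section{Smoothness Classes and Technical Preliminaries}\label{sec.pre}

\begin{defi}
Fix $\alpha,Q>0$ and $0<\theta_-<\theta_+$, and let $p=\lceil\alpha\rceil-1$. The class $\mathcal C$ consists of all $g:[0,1]\to[\theta_-,\theta_+]$ with $|g^{(p)}(s)-g^{(p)}(t)|\le Q|s-t|^{\alpha-p}$. The minimax risks for functions and for constants are
\[
\cR:=\inf_{\hat\sigma^2}\sup_{\sigma^2\in\mathcal C}\E\|\hat\sigma^2-\sigma^2\|_2^2,\qquad
\cR_0:=\inf_{\hat\sigma^2}\sup_{\sigma^2\in[\theta_-,\theta_+]}\E(\hat\sigma^2-\sigma^2)^2 .
\]
\end{defi}

Constants $c,C>0$ may depend on $\alpha,Q,\theta_\pm$ and the noise law. They do not depend on $n$ or $\delta$, and they depend on $\tau$ only where $\tau$ is said to be fixed. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for norms of functions, $\|\cdot\|_{L^q}$ for norms of random variables, and $\|R\|_{-b}^2=\int(1+u^2)^{-b}|\hat R(u)|^2du$. Let $\cP_K\subset L^2[0,1]$ be the polynomials of degree less than $K$, and let $\Pi_K$ be the orthogonal projection onto them.

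The characteristic function of the noise is $\varphi$. If the noise has a density $f$, we put
\[
f_-(x):=\inf_{0\le t\le1}f(x-t),\qquad f_+(x):=\sup_{0\le t\le1}f(x-t).
\]

\begin{defi}\label{def.noise}
For $b,\gamma>0$ consider the following conditions.
\begin{itemize}
\item[$(F_b)$] $|\varphi(u)|\ge c(1+|u|)^{-b}$ for all $u$.
\item[$(S_b)$] $f_->0$, and $\int(f*R)^2/f_-\le C\|R\|_{-b}^2$ for all $R\in L^2$ supported in $[0,1]$.
\item[$(E_\gamma)$] $|\varphi(u)|\le Ce^{-c|u|^\gamma}$, $f_->0$, and $\int f_+^{2-\vartheta}/f_-<\infty$ for some $\vartheta\in(0,1)$.
\end{itemize}
The noise is ordinary smooth of order $b$ if $(F_b)$ and $(S_b)$ hold.
\end{defi}

Without the weight $1/f_-$, condition $(S_b)$ would follow from the usual bound $|\varphi(u)|\le C(1+|u|)^{-b}$. The weight prevents the tails of $f$ from being more informative than its centre. If $f_->0$ we also define
\[
e_K:=\sup\Big\{\int\frac{(f*R)^2}{f_-}:\ R\in L^2[0,1],\ \|R\|_2=1,\ \Pi_KR=0\Big\}.
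\]

\begin{lem}\label{lem.ex}
(i) For every $b>0$, the symmetric gamma law $\varphi(u)=(1+u^2)^{-b/2}$ is ordinary smooth of order $b$. The case $b=2$ is the Laplace law.

(ii) Condition $(E_\gamma)$ implies $(S_b)$ for all $b$, and $e_K\le C\exp(-cK^{\gamma\wedge1})$.
\end{lem}

\begin{proof}
(i) The density is a multiple of $|x|^{(b-1)/2}$ times a modified Bessel function, so $f_-(x)\ge ce^{-3|x|/2}$. Further, $|\varphi(u\pm3i/4)|\le C(1+|u|)^{-b}$. Plancherel's identity gives
\[
\int(f*R)^2e^{\pm3x/2}dx\le C\|Re^{\pm3x/4}\|_{-b}^2\le C\|R\|_{-b}^2,
\]
because multiplication by a smooth compactly supported function is bounded for $\|\cdot\|_{-b}$.

(ii) We may take $b$ to be an integer. All derivatives of $f$ are bounded. By interpolation between $L^2[0,1]$ and a Sobolev space of high order, the $H^b[0,1]$ norm of $f(x-\cdot)$ is at most $Cf_+(x)^{1-\vartheta/2}$. Duality gives $(S_b)$.

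Let $d_K(x)\le f_+(x)$ be the uniform distance on $[0,1]$ from $f(x-\cdot)$ to $\cP_K$. For $|u|\le K/(2e)$, the function $e^{iut}$ is within $2^{-K}$ of its Taylor polynomial of degree $K-1$. Fourier inversion therefore gives $\|d_K\|_\infty\le C\exp(-cK^{\gamma\wedge1})$. Finally, $e_K\le\|d_K\|_\infty^\vartheta\int f_+^{2-\vartheta}/f_-$.
\end{proof}

Condition $(E_\gamma)$ holds for the Gaussian law with $\gamma=2$, for Student laws with $\gamma=1$, and for symmetric stable laws of index $\gamma<2$. In the last two cases $f(x)\asymp(1+|x|)^{-a}$ for some $a>1$, and any small $\vartheta$ will do.

\section{Estimators and Rates of Convergence}\label{sec.est}

\subsection{Estimation of $\sigma^2$ from coarse time stamps}

For a cut-off $M\ge1$ define
\[
k_M(x):=M\int_M^{2M}\cos(ux)\,du,\qquad \cK(x):=M\int_M^{2M}\frac{\cos(ux)}{|\varphi(\rho u)|^2}\,du,
\]
and compute in each block
\begin{equation}\label{T}
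T_k:=\frac1{N(N-1)}\sum_{i\ne j}\cK\Big(\frac{Y_{k,i}-Y_{k,j}}{\sqrt\delta}\Big).
\end{equation}
Then $\E T_k=\Psi_M(\sigma^2(k\delta+\delta\,\cdot))$, where
\begin{equation}\label{Psi}
\Psi_M(\theta):=2M\int_M^{2M}\iint_{0<s<t<1}\exp\Big(-\frac{u^2}2\int_s^t\theta\Big)\,ds\,dt\,du .
\end{equation}
For large $M$ this is close to $2\int_0^1\theta^{-1}$. We work with the exact expression, so that bounded $M$ causes no bias.

Next, split $[0,1]$ into $\lceil1/h\rceil$ equal intervals. Let $(\hat\mu_k)$ be the least squares fit to the points $(k\delta,T_k)$ by piecewise polynomials of degree $p$. The estimator is a measurable minimizer
\begin{equation}\label{est}
\hat\sigma^2\in\operatorname*{arg\,min}_{g\in\mathcal C}\sum_k\big(\hat\mu_k-\Psi_M(g(k\delta+\delta\,\cdot))\big)^2 .
\end{equation}
If $\sigma$ is known to be constant, we average the $T_k$ and minimize over constants.

\begin{thm}[Upper bounds]\label{thm.up}
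Fix $\rho_0\ge1$, on which $C$ may depend. The inequalities
\[
\cR\le C\big(\bar m^{-2\alpha/(2\alpha+1)}+\delta^{2\alpha}\big),\qquad \cR_0\le C/\bar m
\]
hold in each of the following cases.
\begin{itemize}
\item[(i)] With $\bar m=m$, if $\tau=0$, or if $(F_b)$ holds and $\tau\le\rho_0\sqrt\delta$.
\item[(ii)] With $\bar m=1/\delta$, if $\E\epsilon^4<\infty$ and $\tau\le\rho_0\delta\sqrt n$.
\item[(iii)] With $\bar m=m/\log n$, if the assumptions of (ii) and $(F_b)$ hold, and $f$ is bounded and locally bounded away from zero.
\end{itemize}
\end{thm}

\begin{rem}
Part (i) is attained by (\ref{est}) with $M=M^*$ and $h=m^{-1/(2\alpha+1)}$. Part (ii) replaces (\ref{T}) by squared differences of block means. This is the pre-averaging idea of \cite{JLMPV,JLK}, and we include it because it is optimal in part of the parameter range. Part (iii) localizes the kernel around the median of the block.
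\end{rem}

\subsection{Estimation without time stamps}

\begin{thm}\label{thm.uplog}
Let $\delta=1$, let $\tau>0$ be fixed, and let $n$ be large. For every noise law,
\[
\cR_0\le C\frac{(\log\log n)^{3/2}}{\log n}.
\]
If $|\varphi(u)|\ge ce^{-C|u|^\gamma}$ for all $u$, then also $\cR_0\le C(\log n)^{-1/\gamma}$.
\end{thm}

\begin{rem}
The first bound requires neither moments nor a density. Its estimator uses $\varphi$ only near the origin, which is possible because the occupation measure has compact support. For this device in density deconvolution see \cite{Meister}.
\end{rem}

Theorems \ref{thm.up} and \ref{thm.uplog} are proved in Appendix \ref{app.up}.

\section{Minimax}\label{sec.mm}

\begin{thm}[Lower bounds]\label{thm.low}
(i) Assume $(S_b)$ or $\tau=0$. Then, for all $n,\delta,\tau$,
\[
\cR\ge c\big(m^{-2\alpha/(2\alpha+1)}+\delta^{2\alpha}\big),\qquad\cR_0\ge c/m .
\]
(ii) Assume $(E_\gamma)$, let $\delta=1$ and fix $\tau>0$. Then, for every $\eta>0$,
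\[
\cR_0\ge c_\eta(\log n)^{-(1\vee\gamma^{-1})-\eta}.
\]
\end{thm}

Theorems \ref{thm.up}(i), \ref{thm.uplog} and \ref{thm.low} give the table in the introduction. The passage to the microstructure rate is described by the next result.

\begin{cor}\label{cor}
Let $\tau>0$ be fixed and $\delta\asymp n^{-\kappa}$ with $0<\kappa\le1/2$. Put $\nu=\kappa$ for Gaussian noise, and
\[
\nu=\kappa+\frac{\big(1-\kappa(b+1/2)\big)_+}{2b+2}
\]
for symmetric gamma noise of order $b\ge3/2$. With $r_n=n^{-2\alpha\nu/(2\alpha+1)}+n^{-2\alpha\kappa}$ we have
\[
c\,r_n\le\cR\le C\,r_n\log n .
\]
The logarithm can be omitted if $\nu=\kappa$. In particular, $\cR\asymp n^{-\alpha/(2\alpha+1)}$ for all these laws when $\kappa=1/2$.
\end{cor}

\begin{proof}
For gamma noise $m\asymp n^\nu$. Gaussian noise satisfies $(S_b)$ for every $b$, and $m\asymp n^\kappa$ for large $b$. Apply Theorem \ref{thm.low}(i) and Theorem \ref{thm.up}(ii),(iii).
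\end{proof}

Theorem \ref{thm.low} rests on a bound for one block with constant volatility. For $X=\sqrt\theta\,W$ and $N\ge0$, let $P_\theta^{N,\rho}$ be the law of
\[
\big(X_1,\ X_{U_1}+\rho\epsilon_1,\ldots,X_{U_N}+\rho\epsilon_N\big).
\]
Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{prop}\label{prop}
For $\theta,\theta'\in[\theta_-,\theta_+]$ we have $H^2(P^{N,\rho}_\theta,P^{N,\rho}_{\theta'})\le C\,\mathcal I\,(\theta-\theta')^2$, where one may take
\begin{itemize}
\item[(i)] $\mathcal I=1+\sqrt N$, for every noise law;
\item[(ii)] $\mathcal I=M^*(N,\rho)$, under $(S_b)$;
\item[(iii)] $\mathcal I=K^{1+\eta}+Ne_K$ for any integer $K\ge1$ and any $\eta>0$, if $\rho>0$ and $f_->0$.
\end{itemize}
The constant does not depend on $N$ or $K$. It depends on $\rho$ and $\eta$ only in (iii).
\end{prop}

The proof is given in Appendix \ref{app.low}.

\begin{proof}[Proof of Theorem \ref{thm.low}]
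Reveal all the values $X_{k\delta}$. After subtracting $X_{k\delta}$ in block $k$, the blocks are independent.

\medskip\noindent
{\em (a) Constant volatility.} Squared Hellinger distances are subadditive over blocks. By Proposition \ref{prop}, the two-point method with $|\theta-\theta'|=cm^{-1/2}$ gives $\cR_0\ge c/m$. For assertion (ii) take $K=\lceil C(\log n)^{1\vee\gamma^{-1}}\rceil$. Then $ne_K\le1$ by Lemma \ref{lem.ex}, and we use Proposition \ref{prop}(iii) in the same way.

\medskip\noindent
{\em (b) The term $m^{-2\alpha/(2\alpha+1)}$.} In view of (c) below we may assume $m^{-1/(2\alpha+1)}\ge\delta$. Let $h$ be the largest multiple of $\delta$ not exceeding $m^{-1/(2\alpha+1)}$, and let $\theta_0=(\theta_-+\theta_+)/2$. Take a smooth $\psi\ne0$ supported in $(0,1)$. For small $a>0$ the functions
\[
\theta_0+ah^\alpha\sum_{0\le j<\lfloor1/h\rfloor}\iota_j\,\psi(t/h-j),\qquad\iota_j\in\{0,1\},
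\]
belong to $\mathcal C$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, it suffices to show that changing one $\iota_j$ gives Hellinger distance at most $1$. Only the blocks under that bump matter. Denote their joint law by $\mathbf P_g$ when the variance function on them is $g$. We must compare $g=\theta_0+ah^\alpha\psi(\cdot/h)$ with $\theta_0$ on $[0,h]$.

For $j\ge0$, let $g_j$ be obtained by averaging $g$ over sub-blocks of length $2^{-j}\delta$, and let $g_{-1}=\theta_0$. Since $\delta\le h$,
\[
\|g_j-g_{j-1}\|_2^2\le Ca^2h^{2\alpha+1}4^{-j}.
\]
To compare $g_j$ and $g_{j-1}$, reveal the sub-block of each observation and the values of $X$ at the ends of the sub-blocks. Given the allocation, each sub-block is an independent copy of the experiment in Proposition \ref{prop}, with $N'\le N$ observations and noise level $2^{j/2}\rho$. By (\ref{m}), $M^*(N',2^{j/2}\rho)\le2^{j/4}M^*(N,\rho)$. Hence
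\[
H^2(\mathbf P_{g_j},\mathbf P_{g_{j-1}})\le C\,2^{j/4}M^*\,\frac{2^j}\delta\,\|g_j-g_{j-1}\|_2^2\le Ca^2\,2^{-3j/4}.
\]
The laws $\mathbf P_{g_j}$ converge weakly to $\mathbf P_g$, and $H$ is weakly lower semicontinuous. The triangle inequality gives $H(\mathbf P_g,\mathbf P_{\theta_0})\le Ca$, which is at most $1$ for small $a$.

\medskip\noindent
{\em (c) The term $\delta^{2\alpha}$.} Now let $\psi\neq0$ be smooth, even and supported in $[-1/16,1/16]$. On each block, rescaled to unit length, take the variance function
\[
\theta^s(t)=\theta_0+a\delta^\alpha\psi(t-s),
\]
with $s$ uniform on $[1/4,3/4]$, independently for different blocks. For small $a$ this is a prior on $\mathcal C$.

In one block write the path as $W(\Theta^s(t))$, where $\Theta^s(t)=\int_0^t\theta^s$. The total $\bar\Theta=\Theta^s(1)$ does not depend on $s$. Let $t_0$ be the last zero of $W$ before $\bar\Theta$, and put $t_1=1-(\bar\Theta-t_0)/\theta_0$. Then $t_1$ is independent of $s$, and $P(t_1\ge7/8)\ge c$ by the arcsine law. In every block reveal $t_1$, the increment and the occupation measure. The data can be simulated from this information.

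Suppose that $t_1\ge7/8$ and $s\in[1/4,5/16]$, and let $s'=t_1-s\in[9/16,3/4]$. Then $\Theta^{s'}(t)=t_0-\Theta^s(t_1-t)$ for $t\le t_1$, and $\Theta^{s'}=\Theta^s$ afterwards. Given $t_0$, reversing $W$ on $[0,t_0]$ preserves its law. If we reverse $W$ and also replace $s$ by $s'$, the path is reversed on $[0,t_1]$. This changes neither its increment nor its occupation measure.

Given $t_1$, the revealed information therefore has the same law under $s$ and $s'$. These two values have the same prior density, and their bumps have disjoint supports. Each block thus contributes at least $c\delta^{2\alpha+1}$ to the Bayes risk. Summing over the blocks completes the proof.
\end{proof}

\begin{rem}
We have not determined whether the logarithm in Theorem \ref{thm.up}(iii) is needed, nor the exact order of the factors $(\log n)^{o(1)}$ for supersmooth noise. Unknown noise laws, adaptation to $\alpha$ and random volatility are not treated.
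\end{rem}

\begin{appendices}

\section{Convergence Rates of $\hat\sigma^2$}\label{app.up}

\subsection{The statistics in one block}

Our block statistics are invariant under translation. After rescaling we may therefore assume that $X_t=\int_0^t\sqrt{\theta(s)}\,dW_s$ on $[0,1]$, with $\theta_-\le\theta\le\theta_+$, and that $Y_i=X_{U_i}+\rho\epsilon_i$. Let $\ell$ be the occupation density of $X$. Given $X$, the $Y_i$ are i.i.d. Their density $p_X$ is the convolution of $\ell$ with the law of $\rho\epsilon$. Put
\[
\Theta_t=\int_0^t\theta,\qquad V=\int_0^1\!\!\int_0^1k_M(X_t-X_s)\,ds\,dt .
\]
For the statistic $T$ in (\ref{T}) we have $\E(T|X)=V$ and $\E V=\Psi_M(\theta)$.

\begin{lem2}\label{lem.var}
Let $M\ge1$ and $\Gamma=\sup_{M\le u\le2M}|\varphi(\rho u)|^{-2}$. Then
\[
\Var V\le\frac CM,\qquad\Var T\le\frac CM\Big(1+\frac{M^2\Gamma}N\Big)^2 .
\]
\end{lem2}

\begin{proof}
For $s<t$, It\^o's formula gives
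\[
e^{iu(X_t-X_s)}-\E e^{iu(X_t-X_s)}=\int_s^tiu\,e^{iu(X_r-X_s)}e^{-u^2(\Theta_t-\Theta_r)/2}dX_r .
\]
Hence $V-\E V=\int_0^1A_r\,dX_r$, where $A_r=\int_0^r\int a_r(u)e^{iu(X_r-X_s)}du\,ds$ is real and
\[
a_r(u)=iuM\,1_{\{M\le|u|\le2M\}}\int_r^1e^{-u^2(\Theta_t-\Theta_r)/2}dt .
\]
Note that $|a_r|\le C$. It follows that
\begin{align*}
\E A_r^2&=2\iint_{s<s'<r}\iint a_r(u)a_r(u')\,e^{-u^2(\Theta_{s'}-\Theta_s)/2-(u+u')^2(\Theta_r-\Theta_{s'})/2}\,du\,du'\,ds\,ds'\\
&\le C\int_{M\le|u|\le2M}u^{-2}\int\big(1\wedge(u+u')^{-2}\big)\,du'\,du\le C/M .
\end{align*}
This proves the first bound.

By the variance formula for $U$-statistics and $\|p_X\|_\infty\le\|\ell\|_\infty$,
\[
\Var(T|X)\le C\|\ell\|_\infty\big(N^{-1}\|\cK*p_X\|_2^2+N^{-2}\|\cK\|_2^2\big).
\]
Plancherel's identity gives $\|\cK\|_2^2\le CM^3\Gamma^2$ and $\|\cK*p_X\|_2^2\le CM^2\Gamma\int_M^{2M}|\hat\ell|^2$. By a time change, $\theta_-\|\ell\|_\infty$ is at most the maximal local time of a Brownian motion at time $\theta_+$, which has all moments \cite{BaY}.

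Finally, write $\E|\hat\ell(u)|^4$ as an integral over four times and order them as $t_1<\dots<t_4$. The increments over $(t_1,t_2)$ and $(t_3,t_4)$ enter with odd multiples of $u$. Thus $\E|\hat\ell(u)|^4\le Cu^{-4}$. The Cauchy--Schwarz inequality yields $\E\Var(T|X)\le C(M\Gamma/N+M^3\Gamma^2/N^2)$.
\end{proof}

\begin{lem2}\label{lem.loc}
Under the assumptions of Theorem \ref{thm.up}(iii), suppose that $\rho\ge1$ and $M_b\ge1$, and let $M=M^*$. There is a translation invariant statistic $T$ with
\[
|\E T-\Psi_M(\theta)|\le C/n,\qquad\Var T\le C(\log n)/M .
\]
\end{lem2}

\begin{proof}
Since $M\le M_b$, we have
\begin{equation}\label{bal}
M^2(\rho M)^{2b}\le2N\rho .
\end{equation}
Let $B=C_0\sqrt{\log n}$ with $C_0$ large. If $\rho\le B$, the claim follows from Lemma \ref{lem.var}. So let $\rho>B$, which implies $N\ge4$. We may assume that the noise has median zero.

Let $\hat x$ be the median of the first half of the sample. It differs from the median of the corresponding $\rho\epsilon_i$ by at most $\|X\|_\infty$. By Hoeffding's inequality, the event $\Omega=\{\|X-\hat x\|_\infty\le B\}$ satisfies
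\[
P(\Omega^c)\le Ce^{-cB^2}+Ce^{-cNB^2/\rho^2}\le Cn^{-4}.
\]
Take a smooth compactly supported $\chi_0$ with values in $[0,1]$ which equals $1$ on $[-1,1]$. Put
\[
\chi(x)=\chi_0((x-\hat x)/B),\qquad\tilde k(x,x')=\chi(x)\chi(x')k_M(x-x').
\]
Let $\mathcal D$ be the Fourier multiplier which maps $e^{iux}$ to $e^{iux}/\varphi(\rho u)$. For smooth compactly supported $g$ we have $\E\,\mathcal Dg(x+\rho\epsilon)=g(x)$ and, by $(F_b)$,
\begin{equation}\label{D}
\|\mathcal Dg\|_2\le C(\rho M)^b\sum_{j\le\lceil b\rceil}M^{-j}\|g^{(j)}\|_2 .
\end{equation}
Let $T$ be the $U$-statistic of the second half of the sample with kernel $(\mathcal D\otimes\mathcal D)\tilde k$.

The mean of $T$ given $(X,\hat x)$ equals $V$ on $\Omega$. It is always within $2M^2\le2n$ of $V$. This proves the bias bound, and shows that the conditional mean has variance at most $C/M$.

The first projection of the kernel is $\mathcal D[\chi\cdot(k_M*(\chi\ell))]$. The spectrum of $k_M$ lies in $[-2M,2M]$, so each derivative in (\ref{D}) costs at most a factor $CM$. Also $\|p_X\|_\infty\le\|f\|_\infty/\rho$ and $\|k_M\|_2^2\le CM^3$. Therefore
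\[
\Var(T|X,\hat x)\le C\frac{(\rho M)^{2b}}{N\rho}\|k_M*(\chi\ell)\|_2^2+C\frac{(\rho M)^{4b}}{(N\rho)^2}BM^3 .
\]
On $\Omega$ we have $\chi\ell=\ell$, so $\E\|k_M*(\chi\ell)\|_2^2\le CM+CM^3P(\Omega^c)\le CM$. By (\ref{bal}), $\Var T\le CB/M$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm.up} and \ref{thm.uplog}}

We use two properties of $\Psi=\Psi_M$ on continuous functions with values in $[\theta_-,\theta_+]$. Both hold uniformly in $M\ge1$.
\begin{itemize}
\item[(P1)] Each Fr\'echet derivative of $\Psi$ with respect to the supremum norm is bounded.
\item[(P2)] For any $\theta,\theta'$ there is $\xi\in[0,1]$ with $|\theta(\xi)-\theta'(\xi)|\le C|\Psi(\theta)-\Psi(\theta')|$.
\end{itemize}
Indeed, by (\ref{Psi}) the $j$-th derivative has norm at most
\[
2M\int_M^{2M}\int_0^1(u^2x/2)^je^{-u^2\theta_-x/2}dx\,du\le C_j .
\]
Integrating the first derivative along the segment from $\theta$ to $\theta'$ gives $\Psi(\theta')-\Psi(\theta)=\int(\theta-\theta')\,d\varpi$. Here $\varpi$ is a positive measure of mass at least
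\[
M\int_M^{2M}u^2\int_0^1x(1-x)e^{-u^2\theta_+x/2}dx\,du\ge c .
\]
The mean value theorem gives (P2).

\begin{proof}[Proof of Theorem \ref{thm.up}]
We may assume $\bar m\ge1$. Suppose that the $T_k$ are independent and that, with $\mu(t)=\Psi(\sigma^2(t+\delta\,\cdot))$,
\begin{equation}\label{need}
|\E T_k-\mu(k\delta)|\le C/n,\qquad\Var T_k\le C/(\bar m\delta).
\end{equation}
The bound on $\cR_0$ then follows from (P2). For the bound on $\cR$ we may assume that $\delta$ is small, since $\mathcal C$ is bounded.

By (P1) and the chain rule, $\mu$ has bounded H\"older norm of index $\alpha$ on $[0,1-\delta]$. The least squares fit is a projection of rank at most $C/h$. With $h=\bar m^{-1/(2\alpha+1)}$ we obtain
\[
\E\,\delta\sum_k(\hat\mu_k-\mu(k\delta))^2\le C\big(h^{2\alpha}+(\bar mh)^{-1}+n^{-2}\big)\le C\bar m^{-2\alpha/(2\alpha+1)}.
\]
Let $\Delta=\hat\sigma^2-\sigma^2$. By (\ref{est}) and (P2) there are points $\xi_k$, one in each block, such that
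\[
\sum_k\Delta(\xi_k)^2\le C\sum_k(\hat\mu_k-\mu(k\delta))^2 .
\]
For $t\in[0,1]$ choose the $p+1$ nearest blocks with even index. Their points $\xi_k$ are $\delta$-separated and lie within $C\delta$ of $t$. Apply Lagrange interpolation at these points to the Taylor polynomial of $\Delta$ at $t$. This gives $|\Delta(t)|\le C\max|\Delta(\xi_k)|+C\delta^\alpha$, the maximum being over the chosen blocks. Hence
\[
\|\Delta\|_2^2\le C\delta\sum_k\Delta(\xi_k)^2+C\delta^{2\alpha},
\]
and the bound on $\cR$ follows. It remains to verify (\ref{need}).

(i) For $M=M^*$ we have $M^2\Gamma\le CM^2(1+\rho M)^{2b}\le CN$. Apply Lemma \ref{lem.var}.

(ii) We may assume $\delta\le1/2$. Use disjoint pairs of neighbouring blocks in place of single blocks, and rescale a pair to $[0,2]$. The difference of the two block means is $\int_0^2\hat F\,dX+\rho(\bar\epsilon'-\bar\epsilon)$. Here $\hat F$ is the empirical distribution function of the sampling times on $[0,1]$, and their empirical survival function on $[1,2]$. Square this difference and subtract $2\rho^2\Var(\epsilon)/N$. The result has bounded variance, because $\rho^2\le\rho_0^2N$. Its mean is $\int_0^2\theta\,\E\hat F^2$. This linear functional satisfies (P1) and (P2), since $(t\wedge(2-t))^2\le\E\hat F(t)^2\le1$.

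(iii) If $\rho\le1$ use (i), and if $M_b<1$ use (ii). Otherwise use Lemma \ref{lem.loc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.uplog}]
For the second assertion take $M=c(\log n)^{1/\gamma}$ with $c$ small. Then $M^2\Gamma\le Cn$, and Lemma \ref{lem.var} and (P2) apply.

For the first assertion let
\[
M=\frac{c_0\log n}{(\log\log n)^{3/2}},\qquad B=C_0\sqrt{\log M},\qquad K=\lceil4eMB\rceil,\qquad h=M^{-3}.
\]
Choose $C_0$ so that $P(\|X\|_\infty>B/2)\le1/M$. Let $q$ be the Taylor polynomial of $k_M$ at zero of degree $K-1$, and put $\tilde k(x)=q(\sin(hx)/h)$. Since $|k_M^{(j)}|\le M^2(2M)^j$,
\[
\sup_{|x|\le B}|\tilde k(x)-k_M(x)|\le M^22^{-K}+CM^3h^2B^3\le C/M .
\]
Further, $\tilde k(x)=\sum_{|j|<K}a_je^{ijhx}$ with $\sum|a_j|\le eM^2(2M/h)^K\le n^{1/4}$, provided $c_0$ is small. As $Kh\to0$, we have $|\varphi(\tau jh)|\ge1/2$ for $|j|<K$ and large $n$.

Define $T$ by (\ref{T}) with the kernel $\sum_ja_je^{ijhx}|\varphi(\tau jh)|^{-2}$. Then $\Var(T|X)\le Cn^{-1/2}$, and $|\E(T|X)-V|\le C/M$ whenever $\|X\|_\infty\le B/2$. Let $\hat\sigma^2$ minimize $|T-\Psi_M(\theta)|$ over constants $\theta\in[\theta_-,\theta_+]$. By (P2), its error is at most $C(1\wedge|T-\E V|)$. Since $\Var V\le C/M$, its risk is at most $C/M$.
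\end{proof}

\section{The Information in One Block}\label{app.low}

\subsection{Shifts of a Brownian bridge}

Let $Z$ be a Brownian bridge in $\R^d$, $d\in\{2,4\}$, over a compact interval, with end points $z$ and $z'$. Write $Z=\bar Z+\beta$, where $\bar Z$ is affine with the same end points. We regard $\bar Z$ and $\beta$ as linear functions of the path $Z$. All constants in this subsection are uniform in $z$ and $z'$.

A {\em field} is a random continuous function $v$, vanishing at both ends and with $\E\|v\|_\infty<\infty$, for which there is an integrable {\em score} $S$ with
\begin{equation}\label{ibp}
\E[G'(Z)v]=\E[G(Z)S]
\end{equation}
for all bounded $C^1$ functionals $G$ with bounded derivative. In particular $\E S=0$. Sums of fields are fields. We call $w=\beta-v$ the {\em defect} of $v$. Our aim is to find fields with small score for which $Z\cdot w$ has many vanishing moments.

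\medskip\noindent
{\bf Gluing:} Divide the interval into $L$ cells of lengths $h_j$, and let $\beta^\circ$ be the piecewise linear interpolation of $\beta$. By Gaussian integration by parts, $\beta^\circ$ is a field whose score is a centred $\chi^2_{d(L-1)}$ variable. Given $\beta^\circ$, the restrictions of $Z$ to the cells are independent bridges, and Brownian scaling turns them into bridges over $[0,1]$.

Suppose that these bridges have fields $v_j$, with defects $w_j$ and scores $S_j$ satisfying $\|S_j\|_{L^4}\le\Sigma$ for all end points. Scale the $v_j$ back and add them to $\beta^\circ$. Conditioning shows that the sum is a field, with the sum of the scores as its score $S$. The $S_j$ are conditionally independent and centred. Hence
\begin{equation}\label{glue}
\|S\|_{L^4}\le C\sqrt L\,(1+\Sigma).
\end{equation}
On cell $j$ the defect is $\sqrt{h_j}\,w_j$, with rescaled argument.

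\medskip
In the rest of this subsection the interval is $[0,1]$ and $A:=1+|z|+|z'|$. Fix integers $K\ge1$ and $q\ge2$, and put $k=4(K+q+1)$ and $J=16K^2k$. Let $g_1,\ldots,g_{J-1}$ be the hat functions of height one on the grid of mesh $1/J$. Define
\[
\cT_Z:\cP_K\to(\R^d)^{J-1},\qquad(\cT_Z\pi)_j=\int_0^1\pi Zg_j,\qquad s(Z):=\min_{\|\pi\|_2=1}|\cT_Z\pi| .
\]
Since $\sum_jg_j\le1$, we have $s(Z)\le\|\cT_Z\|\le\|Z\|_2$. As $\cT_Z$ is linear in $Z$, it also follows that $s$ is Lipschitz.

\begin{lem2}\label{lem.sv}
$\|A/s(Z)\|_{L^q}\le C_qK^{24}$.
\end{lem2}

\begin{proof}
Let $\pi\in\cP_K$ with $\|\pi\|_2=1$. By Markov's inequality $\|\pi'\|_\infty\le2K^2\|\pi\|_\infty$, there is an interval $I$ of length $1/(4K^2)$ on which $|\pi|\ge1/2$. It contains $k$ hats whose supports do not overlap. Condition on $Z$ at the ends of these supports. The first coordinates of the corresponding $(\cT_Z\pi)_j$ are then independent and Gaussian. Their variances are at least $cJ^{-3}$, because $\pi$ has constant sign on $I$ and the covariance of a bridge is nonnegative. Thus
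\begin{equation}\label{small}
P(|\cT_Z\pi|\le2t)\le(CJ^{3/2}t)^k .
\end{equation}
Next, on one of the two outer quarters of $I$, some coordinate of the affine function $\bar Z$ has modulus at least $c(A-1)/K^2$. That quarter contains a hat. As $K^2\le J$ and $\pi$ was arbitrary,
\begin{equation}\label{large}
s(Z)\ge c(A-1)J^{-2}-\|\beta\|_\infty .
\end{equation}
Let $t\le c_1J^{-4}$ with $c_1$ small. We claim that $P(s\le t^2A)\le C_qt^{2q+2}$.

If $A>1/t$, then by (\ref{large}) this event forces $\|\beta\|_\infty\ge t^{-1/2}$, and the claim follows from the Gaussian tail. If $A\le1/t$, the event implies $s\le t$. We may discard the event $\{\|\beta\|_\infty>1/t\}$, and then $\|\cT_Z\|\le2/t$. Take a $t^2/2$-net of the unit sphere of $\cP_K$ with at most $(6/t^2)^K$ points. One of its points satisfies $|\cT_Z\pi|\le2t$. By (\ref{small}), this has probability at most
\[
(6/t^2)^K(\sqrt t/6)^k\le t^{2q+2}.
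\]
This proves the claim. So $P(A/s\ge x)\le C_qx^{-q-1}$ for $x\ge CJ^8$, and $J\le C_qK^3$.
\end{proof}

We call a map $F$ of the path {\em regular} if it is $C^1$ on $\{\varsigma>0\}$, for some Lipschitz function $\varsigma\ge0$ of the path with $\E\varsigma^{-2}<\infty$. Put $[F]:=\|F\|+\|F'\|$. Here the derivative is taken in all continuous directions, including those which move the end points. Paths carry the supremum norm, and $\cP_K$ carries the $L^2$ norm.

\begin{lem2}\label{lem.solve}
Let $q\ge4$ be an integer, and let $\lambda$ be a regular map into $\cP_K$ with $[\lambda]\in L^{4q}$. There is a regular field $v$ with $\Pi_K(Z\cdot v)=\lambda$ and
\[
\big\|[v]\big\|_{L^q}+\|S\|_{L^q}\le C_qK^{51}A^{-1}\big\|[\lambda]\big\|_{L^{4q}} .
\]
\end{lem2}

\begin{proof}
Use $\cT=\cT_Z$ with $8q$ in place of $q$, and put
\[
\mathbf c=\cT(\cT^*\cT)^{-1}\lambda,\qquad v=\sum_j\mathbf c_jg_j .
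\]
Then $\int\pi\,Z\cdot v=\langle\cT\pi,\mathbf c\rangle=\langle\pi,\lambda\rangle$ for all $\pi\in\cP_K$. Differentiation gives
\[
|\mathbf c|\le\|\lambda\|/s,\qquad\|\mathbf c'\|\le\|\lambda'\|/s+3\|\lambda\|/s^2 .
\]
Since $A\ge1$, Lemma \ref{lem.sv} and H\"older's inequality yield
\[
\big\|[\mathbf c]\big\|_{L^{2q}}\le C_qK^{48}A^{-1}\big\|[\lambda]\big\|_{L^{4q}}.
\]
Also $[v]\le[\mathbf c]$. Let $\partial_{j,i}$ be the derivative in the direction of $g_j$ times the $i$-th unit vector. Gaussian integration by parts in these finitely many directions gives (\ref{ibp}) with
\[
S=\sum_{j,i}\Big(\mathbf c_{j,i}\int_0^1g_j'\,d\beta^{(i)}-\partial_{j,i}\mathbf c_{j,i}\Big).
\]
To justify this, first multiply $\mathbf c$ by a Lipschitz cut-off which is $0$ for $s\wedge\varsigma\le\varepsilon$ and $1$ for $s\wedge\varsigma\ge2\varepsilon$. The additional term is at most a constant times $|\mathbf c|(s\wedge\varsigma)^{-1}1_{\{s\wedge\varsigma\le2\varepsilon\}}$, which tends to zero in $L^1$. Finally, each stochastic integral has variance $2J$, so $\|S\|_{L^q}\le C_qJ\|[\mathbf c]\|_{L^{2q}}$.
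\end{proof}

Lemma \ref{lem.solve} cancels $K$ moments at a cost which is a high power of $K$. The next lemma reduces the cost to nearly $K$. For a field with defect $w$ put
\[
\Xi:=\|w\|_2^2\,\|Z\|_\infty^2/\|Z\|_2^2 .
\]
This quantity dominates both $\|w\|_2^2$ and $\|Z\cdot w\|_2^2/\|Z\|_2^2$.

\begin{lem2}\label{lem.field}
(a) For integers $r,L\ge1$ there is a field such that $Z\cdot w$ is orthogonal to the polynomials of degree less than $r$ on each of $L$ equal cells, and
\[
\|S\|_{L^4}^2\le C_rL,\qquad\|\Xi\|_{L^2}\le C_r/L .
\]
(b) For $K\ge1$ and $\eta>0$ there is a field with $\Pi_K(Z\cdot w)=0$ and
\[
\|S\|_{L^4}^2\le C_\eta K^{1+\eta},\qquad\|\Xi\|_{L^2}\le C_\eta .
\]
\end{lem2}

\begin{proof}
By Lemma \ref{lem.sv} with $K=1$ and the inequality $s\le\|Z\|_2$, all moments of $\|Z\|_\infty/\|Z\|_2$ are bounded. To bound $\Xi$ in $L^2$ it therefore suffices to bound $\|w\|_2^2$ in $L^4$.

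Apply Lemma \ref{lem.solve} with $K=r$, $q=64$ and $\lambda=\Pi_r(Z\cdot\beta)$. Here $[\lambda]\le CA(1+\|\beta\|_\infty)^2$. We obtain a regular field, the {\em cell field}, with
\begin{equation}\label{cell}
\Pi_r(Z\cdot w)=0,\qquad\big\|[w]\big\|_{L^{64}}+\|S\|_{L^{64}}\le C_r .
\end{equation}

(a) Glue cell fields on $L$ equal cells. Then $\|w\|_2^2=L^{-2}\sum_j\|w_j\|_2^2$, and the claim follows from (\ref{glue}) and (\ref{cell}).

(b) Let $L=\lceil K^{1+\eta}\rceil$ and $r=\lceil52/\eta\rceil$. Glue cell fields on the cells $I_j$ with end points $(1-\cos(j\pi/L))/2$. Call the result $v^{(1)}$, its defect $w^{(1)}$, and put $R=Z\cdot w^{(1)}$.

For $x\in I_j$ we have $h_j\le CL^{-1}(\sqrt{x(1-x)}+1/L)$. The Bernstein--Markov inequality (see \cite{DL}) states that
\[
|g^{(r)}(x)|\le C_r\Big(\frac K{\sqrt{x(1-x)}+1/K}\Big)^r\|g\|_\infty,\qquad g\in\cP_K .
\]
Moreover $\|g\|_\infty\le K\|g\|_2$. By Taylor's formula, on each cell $g$ is within $C_rK(K/L)^r\|g\|_2$ of a polynomial of degree less than $r$.

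On each cell, both $R$ and its derivative with respect to the path annihilate such polynomials. Their supremum norms on $I_j$ are at most $(1+\|Z\|_\infty)[w_j]$. Hence $\lambda:=\Pi_KR$ is regular and
\[
[\lambda]\le C_rK^{1-\eta r}(1+\|Z\|_\infty)\sum_jh_j[w_j].
\]
By (\ref{cell}), $\|[\lambda]\|_{L^{32}}\le C_\eta AK^{-51}$. Lemma \ref{lem.solve} with $q=8$ now gives a field $v^{(2)}$ with $\Pi_K(Z\cdot v^{(2)})=\lambda$, whose supremum norm and score are bounded by $C_\eta$ in $L^8$. By (\ref{glue}) and (\ref{cell}), the field $v^{(1)}+v^{(2)}$ has the required properties.
\end{proof}

\subsection{Representation of the local time}

Let $\Lambda_t$ be the occupation density of $W$ on $[0,t]$. We use the Ray--Knight theorem in the following form \cite{Ray,BY,Leu}. For $G\ge0$,
\begin{equation}\label{RK}
\int_0^\infty\E G(W_t,\Lambda_t)\,dt=\int_\R\int_0^\infty\E_{y,l}G(y,\ell)\,dl\,dy=:\bN[G].
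\end{equation}
For $y>0$, the process $\ell$ under $\E_{y,l}$ starts from $\ell(0)=l$. It is a squared Bessel process of dimension $2$ on $[0,y]$ and continues with dimension $0$ on $[y,\infty)$. Further, $(\ell(-x))_{x\ge0}$ is an independent squared Bessel process of dimension $0$. The case $y<0$ is symmetric.

We also need the following facts from \cite{PY}. A squared Bessel process of dimension $0$ started at $l$ is absorbed at a time $s$ with density $(l/2s^2)e^{-l/2s}$. Given $s$, it is a squared Bessel bridge of dimension $4$ from $l$ to $0$. Finally, with $\zeta:=\int\ell$, we have $\E_{y,l}e^{-\zeta/2}=e^{-l-|y|}$.

Realize the middle part of $\ell$ by a planar Brownian motion which starts at $z_0$ and ends at $z_1$. Let $s_0,s_1$ be the two absorption times, and put $\omega=(y,s_0,s_1,z_0,z_1)$. Under $\bN$, the variable $\omega$ has Lebesgue density
\begin{equation}\label{dens}
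\frac{|z_0|^2|z_1|^2}{8\pi^2|y|s_0^2s_1^2}\,e^{-\cE/2},\qquad
\cE:=\frac{|z_1-z_0|^2}{|y|}+\frac{|z_0|^2}{s_0}+\frac{|z_1|^2}{s_1}.
\end{equation}
Given $\omega$, we have $\ell=|Z|^2$, where $Z=\bar Z+\beta$ consists of independent Brownian bridges on three adjacent intervals. Their dimensions are $4,2,4$, and they run from $0$ to $z_0$, from $z_0$ to $z_1$, and from $z_1$ to $0$. The total length is $D:=s_0+|y|+s_1$.

\begin{lem2}\label{lem.int}
If $U\ge0$ and $\E(U^2|\omega)^{1/2}\le B(1+D+\cE)^j$, then $\bN[U1_{\{\zeta\le4\}}]\le C_jB$.
\end{lem2}

\begin{proof}
Put $p_\omega=P(\zeta\le4|\omega)$. A centred scalar bridge of length $s$ satisfies $\E e^{-\int\beta^2/2}=(s/\sinh s)^{1/2}$. Anderson's inequality, applied on the longest of the three intervals, therefore gives $p_\omega\le Ce^{-cD}$. Hence
\[
\E(U1_{\{\zeta\le4\}}|\omega)\le B(1+D+\cE)^jp_\omega^{1/2}\le C_jB(1+\cE)^jp_\omega^{1/4}.
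\]
Given $(y,l)$, the variable $\cE$ is $\chi_6^2$-distributed, and $\E_{y,l}\,p_\omega\le e^{2-l-|y|}$. By H\"older's inequality, the right side has $\E_{y,l}$-mean at most $C_jBe^{-(l+|y|)/4}$. Integrate over $y$ and $l$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

{\em Step 1: Reduction to a derivative.} Write $\E_\theta$ for expectation under $P_\theta^{N,\rho}$. It suffices to show
\begin{equation}\label{CR}
\Big|\frac d{d\theta}\E_\theta F\Big|^2\le C\,\mathcal I\,\E_\theta F^2
\end{equation}
for all bounded $C^1$ functions $F$ on $\R^{N+1}$ with bounded gradient.

Indeed, let $(F_j)$ be a finite partition of unity by positive functions of this kind, and let $p_j(\theta)=\E_\theta F_j$. For fixed $\theta$, apply (\ref{CR}) to $\sum_j(p_j'/p_j)(\theta)F_j$. Jensen's inequality gives $\sum_jp_j'^2/p_j\le C\mathcal I$, and so
\[
\sum_j\Big(\sqrt{p_j(\theta)}-\sqrt{p_j(\theta')}\Big)^2\le C\,\mathcal I\,(\theta-\theta')^2 .
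\]
The supremum of the left side over such partitions is $H^2$.

Dividing the data by $\sqrt\theta$ changes $\rho$ by a bounded factor. It is therefore enough to prove (\ref{CR}) at $\theta=1$.

\medskip\noindent
{\em Step 2: A formula for the derivative.} Let $\chi$ be a smooth probability density supported in $[1,2]$. For $\ell=|Z|^2$ and $\zeta=\int\ell$ define
\[
G_F(Z):=\chi(\zeta)\int\E F\Big(\frac y{\sqrt\zeta},\Big(\frac{x_i}{\sqrt\zeta}+\rho\epsilon_i\Big)_{i\le N}\Big)\prod_{i=1}^N\frac{\ell(x_i)}\zeta\,dx ,
\]
where the expectation is over the noise. For fixed $\omega$ this is a bounded $C^1$ functional, with
\[
|G_F'(Z)h|\le C_{F,N}(1+D)\|h\|_2\,1_{\{\zeta\le2\}} .
\]
The path $(W_{\theta t})_{t\le\zeta}$ has occupation density $\Lambda_{\theta\zeta}/\theta$. By Brownian scaling, $G_F$ evaluated at its end point and occupation density has mean $\chi(\zeta)\E_\theta F$. Integrate over $\zeta$ and use (\ref{RK}). Then substitute $z_i\mapsto\sqrt\theta z_i$ in (\ref{dens}). This gives
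\[
\E_\theta F=\theta^{-1}\bN\big[G_F(Z/\sqrt\theta)\big]=\bN\big[\theta^3e^{(1-\theta)\cE/2}\,G_F(\bar Z+\beta/\sqrt\theta)\big].
\]
We may differentiate the last expression under the integral. Indeed, once the substitution is undone, the derivative of the integrand is continuous in $\theta$. For $\theta$ near $1$ it is dominated by a multiple of $(1+\cE+(1+D)\|\beta\|_2)1_{\{\zeta\le4\}}$, which is integrable by Lemma \ref{lem.int}. Thus
\[
\frac d{d\theta}\E_\theta F\Big|_{\theta=1}=\bN\big[(3-\cE/2)G_F-\tfrac12G_F'(Z)\beta\big].
\]
For each $\omega$ choose fields on the three intervals, with total score $S$ and defect $w$, such that $R:=Z\cdot w$ has integral zero. By (\ref{ibp}), the derivative equals
\begin{equation}\label{der}
\bN\big[(3-\cE/2-S/2)G_F\big]-\tfrac12\bN\big[G_F'(Z)w\big].
\end{equation}
Now $\frac12G'_F(Z)w$ is the derivative of $G_F$ when $\ell$ moves in the direction $R$. This leaves $\zeta$ fixed, so only the product density is differentiated. Let $f^\zeta$ be the law of $\rho\sqrt\zeta\,\epsilon$. The score of one observation in this direction is $(f^\zeta*R)/(f^\zeta*\ell)$. It is centred, with variance $\cJ/\zeta$, where
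\[
\cJ:=\int\frac{(f^\zeta*R)^2}{f^\zeta*\ell}.
\]
Consequently $|\frac12G_F'(Z)w|^2\le\chi(\zeta)N\cJ\,G_{F^2}$. Also $G_F^2\le\chi(\zeta)G_{F^2}$ and $\bN[G_{F^2}]=\E_1F^2$. The Cauchy--Schwarz inequality in (\ref{der}) and Lemma \ref{lem.int} show that (\ref{CR}) holds with
\begin{equation}\label{info}
\mathcal I=1+\bN\big[(S^2+N\cJ)1_{\{1\le\zeta\le2\}}\big].
\end{equation}

\medskip\noindent
{\em Step 3: Choice of the fields.} Cut each of the three intervals into $P$ equal pieces, and glue fields from Lemma \ref{lem.field}. On every piece $R$ has integral zero. Let piece $j$ have length $h_j$, let $R_j$ and $\ell_j$ be the restrictions of $R$ and $\ell$ to it, and let $\Xi_j$ belong to its rescaled field. Brownian scaling gives
\begin{equation}\label{scale}
\int\frac{R_j^2}{\ell_j}\le h_j^2\,\Xi_j,\qquad\frac{\|R_j\|_2^2}{\int\ell_j}\le h_j\,\Xi_j .
\end{equation}
By the Cauchy--Schwarz inequality, $\cJ\le\sum_j\cJ_j$ with $\cJ_j=\int(f^\zeta*R_j)^2/(f^\zeta*\ell_j)$.

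\medskip\noindent
(i) Take $P=1+\lfloor\sqrt N\rfloor$ and use Lemma \ref{lem.field}(a) with $r=L=1$. The Cauchy--Schwarz inequality gives $\cJ_j\le\int R_j^2/\ell_j$, so $\cJ\le\sum_jh_j^2\Xi_j$. Given $\omega$, this sum has $L^2$ norm at most $CD^2/P$. By (\ref{glue}), $S^2$ has $L^2$ norm at most $CP$. Lemma \ref{lem.int} bounds (\ref{info}) by $C(P+N/P)\le C(1+\sqrt N)$.

\medskip
For (ii) and (iii) we may assume $\rho>0$. Put $\rho_1=\rho\wedge1$ and $P=\lceil D/\rho_1\rceil$, so that $h_j\le\rho_1$. Let $1\le\zeta\le2$, let $x_j$ be the left end of piece $j$, and set
\[
R_j^\sharp(x)=\rho\sqrt\zeta\,R_j(x_j+\rho\sqrt\zeta\,x).
\]
This function is supported in $[0,1]$. A change of variables and (\ref{scale}) give
\begin{equation}\label{piece}
\cJ_j\le\frac1{\int\ell_j}\int\frac{(f*R_j^\sharp)^2}{f_-},\qquad\frac{\|R_j^\sharp\|_2^2}{\int\ell_j}\le\sqrt2\,\rho\,h_j\,\Xi_j .
\end{equation}

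\noindent
(ii) Use Lemma \ref{lem.field}(a) with $r=\lceil b\rceil$ and $L=1+\lfloor\rho_1M_b\rfloor$. Then $R_j^\sharp$ has $r$ vanishing moments on cells of length at most $\varepsilon=\rho_1/(\rho L)$. Poincar\'e's inequality and duality give $\|R_j^\sharp\|_{-r}\le C\varepsilon^r\|R_j^\sharp\|_2$. H\"older's inequality then gives $\|R_j^\sharp\|_{-b}\le C\varepsilon^b\|R_j^\sharp\|_2$. By $(S_b)$ and (\ref{piece}),
\[
\cJ\le C\rho\,\varepsilon^{2b}\sum_jh_j\Xi_j .
\]
Given $\omega$, the sum has $L^2$ norm at most $CD/L$, and $S^2$ has $L^2$ norm at most $C(1+D)L/\rho_1$. By Lemma \ref{lem.int} and the definition of $M_b$, (\ref{info}) is at most
\[
C\Big(\frac L{\rho_1}+\frac{N\rho}L\Big(\frac{\rho_1}{\rho L}\Big)^{2b}\Big)\le C\Big(\frac1{\rho_1}+M_b\Big).
\]
If $1/\rho_1\le1\vee M_b$, this bound and (i) together give $\mathcal I\le CM^*$. Otherwise $\rho M_b<1$. This implies $N\rho^2<1$ and hence $M_b\ge\sqrt N$, so (i) alone suffices.

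\medskip\noindent
(iii) Use Lemma \ref{lem.field}(b). Then $\Pi_KR_j^\sharp=0$, and (\ref{piece}) gives $\cJ\le C\rho\,e_K\sum_jh_j\Xi_j$. Given $\omega$, the sum has $L^2$ norm at most $C_\eta D$, and $S^2$ has $L^2$ norm at most $C_\eta(1+D)K^{1+\eta}/\rho_1$. Lemma \ref{lem.int} bounds (\ref{info}) by $C_\eta(K^{1+\eta}/\rho_1+\rho Ne_K)$. This completes the proof. \qed

\end{appendices}

\end{document}
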